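# The Price of a Horizon Shorter than the Hitting Time in Markovian Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jia et al. (WWW 2023) introduced online resource allocation in a market whose state follows a known Markov chain. Their positive results need either a free choice of the starting state or a horizon much longer than the hitting time. We determine how short the horizon can be when the starting state is given.

Consider $k$ units of a single resource, $T$ requests of unit size, and a finite irreducible chain with hitting time at most $H$. Let $D=\min\{T,(H-T)^+\}$. We prove that the worst ratio between the offline and online optima is at least $D/k$ and at most $(1+\varepsilon)D/k+C_\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon>0$. In particular, for fixed $k$, a horizon of 99% of the hitting time admits no constant guarantee, while one static threshold is constant-competitive as soon as $T\ge H$.

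The upper bound rests on a new inequality for occupation times. It implies that a finite irreducible chain, from any start, reaches any given state within its maximal mean hitting time with probability at least a universal constant.

## 1 INTRODUCTION

In online resource allocation, a seller with limited supply sees requests one at a time and must accept or reject each on arrival. Most stochastic models take the requests to be independent. Jia et al. [Jia et al. 2023] instead let the distribution of each request depend on a market state that moves according to a Markov chain.

They showed that no constant competitive ratio is possible in general. They then gave two positive results:

- a $1/2$-competitive algorithm for one unit, when the algorithm may choose the starting state;
- a $(1-\varepsilon)$-competitive algorithm for $k=\widetilde\Omega(1/\varepsilon^2)$ units, when the horizon is $T=\widetilde\Omega(\mathtt{Ht}/\varepsilon^2)$.

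Here $\mathtt{Ht}$ is the hitting time of the chain. The free start is also motivated through $\mathtt{Ht}$: with a long horizon, the seller can wait for the state it wants.

We ask how far the horizon assumption can be weakened. First-moment estimates give a constant ratio when $T$ exceeds $\mathtt{Ht}$ by a constant factor (Remark 1), but they break down as $T$ approaches $\mathtt{Ht}$. Markov's inequality does not even show that the desired state has a reasonable chance of appearing within $\mathtt{Ht}$ rounds. One might therefore expect the guarantee to fade as $T/\mathtt{Ht}$ decreases to $1$. We show that it stays constant all the way to $T=\mathtt{Ht}$, and that the loss then grows linearly in the number of missing rounds.

### 1.1 Our Results

We work in the single-resource model with unit-size requests. The chain is finite, irreducible and known, and its state is observed. Let $\rho_k(T,H)$ be the worst ratio of the offline optimum to the online optimum, both from the same given starting state, over instances with $\mathtt{Ht}\le H$. For every $\varepsilon\in(0,1]$ and all $k,T,H$, we prove

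$$\frac Dk\ \le\ \rho_k(T,H)\ \le\ (1+\varepsilon)\frac Dk+C_\varepsilon,\qquad D=\min\{T,(H-T)^+\}.$$

Thus the ratio is bounded exactly when $D=O(k)$, and it equals $(1+o(1))D/k$ as $D/k\to\infty$.

Section 3 gives the lower bound, using a slightly perturbed directed cycle with deterministic values. Section 4 shows that no chain is asymptotically worse than this one, which takes most of the work. It also shows that a static threshold achieves a universal constant ratio whenever $T\ge\mathtt{Ht}$.

The main tool is Lemma 2. Roughly, it says that the states which a walk of length $\mathtt{Ht}-g$ hardly visits have stationary mass at most $(1+\varepsilon)g/\mathtt{Ht}$. It has a consequence that we have not found in the literature (Corollary 3). There is a universal $c_0>0$ such that, in every finite irreducible chain, the first visit time $\tau_y$ satisfies

$$\mathbf{Pr}_x\Big[\tau_y\le \max_{w,z}\mathbf E_w[\tau_z]\Big]\ge c_0\qquad\text{for all states }x,y.$$

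The coefficient of $D/k$ is sharp, but our other constants are not. The proof gives $C_\varepsilon=\exp(O(1/\varepsilon))$ with a very large implied constant, and a correspondingly tiny $c_0$.

### 1.2 Related Work

The closest work is [Jia et al. 2023]. Our example places their counter-example inside a cycle. Claim 4 adapts their analysis of the threshold rule of [Samuel-Cahn 1984], and Claim 5 uses their dynamic program.

For one unit, the worst ratio is $2$ with independent values [Krengel and Sucheston 1977] and $T$ with arbitrary dependence; see the survey [Hill and Kertz 1992]. Intermediate models include linear correlations [Immorlica et al. 2020], Markov random fields [Livanos et al. 2024], pairwise independence [Abdallah and Wajc 2026], and random walks [Kleer et al. 2026]. Merlis et al. [Merlis et al. 2024] study the value of lookahead in Markov decision processes, and Chen [Chen 2026] studies regret in allocation with an endogenous Markov state. To our knowledge, no earlier work determines the ratio for horizons at or just below the hitting time.

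On the probabilistic side, Norris et al. [Norris et al. 2017] condition on the loop erasure of a walk to bound the point probabilities of hitting times. We use the same conditioning, together with the classical description of the erased loops by a loop measure [Lawler and Limic 2010; Marchal 2000; Wilson 1996]. We also use the small-deviation inequality of [Feige 2006], whose constant was recently improved to the optimal $1/e$ [Fu et al. 2026; Nie and Wei 2026]. The counting step in Claim 10 is a simple case of the bound on feedback arc sets in Eulerian digraphs [Huang et al. 2013].

## 2 PRELIMINARIES

### 2.1 Markov Chains

Let $X_0,X_1,\dots$ be an irreducible chain on a finite set $N$, with transition probabilities $M(w,z)$ and stationary distribution $\pi$. It need not be reversible or aperiodic. Write

$$\tau_z=\min\{t\ge0:X_t=z\},\qquad d(w,z)=\mathbf E_w[\tau_z].$$

The function $d$ satisfies the triangle inequality. As in [Jia et al. 2023], the hitting time counts the initial round, so $\mathtt{Ht}=1+\max_{w,z}d(w,z)$. A directed cycle on $n$ states has $\mathtt{Ht}=n$.

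Throughout, $H$ is a real number with $H\ge\mathtt{Ht}$. We set

$$a_z=\pi(z)H,\qquad G_t(w,z)=\sum_{j=0}^{t-1}M^j(w,z).$$

A distribution in the first argument of $G_t$ or $d$ denotes an average. A set in the second argument of $G_t$ denotes a sum.

We use the standard occupation identity (see [Aldous and Fill 2002, Chapter 2]). For any possibly randomized stopping time $\sigma$ with finite mean,

$$\mathbf E_w\big[\#\{t<\sigma:X_t=z\}\big]=\pi(z)\big(\mathbf E_w[\sigma]+\mathbf E_w[d(X_\sigma,z)]-d(w,z)\big).\tag{1}$$

It follows from optional stopping, because $d(X_t,z)$ has drift $-1$ away from $z$ and drift $1/\pi(z)-1$ at $z$. Deterministic choices of $\sigma$ give

$$G_t(z,z)\ge\pi(z)t,\qquad |G_t(w,z)-\pi(z)t|\le\pi(z)(H-1),\qquad a_z\ge1.\tag{2}$$

The last inequality is the middle one with $t=1$ and $w=z$.

### 2.2 Online Resource Allocation

Each state $z$ has a known distribution $F_z$ on $[0,\infty)$ with finite mean. The walk starts at a given state $x$. In round $t\in\{0,\dots,T-1\}$, the algorithm observes $X_t$ and a fresh sample $v_t\sim F_{X_t}$. It then decides irrevocably whether to serve the request and collect $v_t$. It may serve at most $k$ requests.

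Let $\mathtt{online}$ be the best expected reward of an online algorithm. Let $\mathtt{prophet}$ be the expected maximum total value of at most $k$ requests. For a random set $U$ of rounds, $\mathtt{prophet}(U)$ is the same quantity restricted to the requests in $U$. Define

$$\rho_k(T,H)=\sup\frac{\mathtt{prophet}}{\mathtt{online}},$$

where the supremum is over chains with $\mathtt{Ht}\le H$, starting states, and value distributions with $\mathtt{prophet}>0$. Recall that $D=\min\{T,(H-T)^+\}$.

## 3 LOWER BOUND

The counter-example of [Jia et al. 2023] is a sequence of increasingly valuable states that are reached with decreasing probability. Its hitting time is infinite. We place these states just behind the starting point of a cycle. The walk then visits all of them on every lap, but the horizon ends before the first lap gets there.

**Counter-Example.** Suppose $D>k$, and let

$$n=\lceil H\rceil-1,\qquad m=\min\{T,\ n-T+1\}\ge D.$$

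The states are the residues modulo $n$, and the walk starts at $0$. For $0\le j\le m-2$, state $-j$ moves backward to $-j-1$ with a small probability $p>0$. In all other cases the walk moves forward by one. State $-j$ has deterministic value $p^{-j}$ for $0\le j\le m-1$, and all other states have value $0$.

**Theorem 1.** *For all integers $k,T\ge1$ and all $H\ge1$, we have $\rho_k(T,H)\ge\max\{1,D/k\}$.*

*Proof.* We may assume $D>k$ and use the example above. Mean hitting times are continuous on the set of irreducible transition matrices. At $p=0$ the chain is a directed cycle with $\mathtt{Ht}=n<H$, so $\mathtt{Ht}\le H$ for small $p$.

Let $E_j$ be the event that the first $j$ steps are backward. For $j\le m-1$, it has probability $p^j$ and gives $v_j=p^{-j}$. Conditioning on the length of the initial backward run yields

$$\mathtt{prophet}\ge(1-p)m.$$

Fix an online algorithm, and let $q_j$ be the probability that it serves round $j$ given $E_j$. Since it cannot see the future, $q_j$ is also this probability given $E_{m-1}$. Hence $\sum_jq_j\le k$, and the initial backward run contributes at most $\sum_jp^jq_jp^{-j}\le k$.

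During the horizon, the net displacement lies in $[-(m-1),T-1]$. These $T+m-1\le n$ integers are distinct modulo $n$. Any other visit to $-j$ therefore requires at least $j+1$ backward steps, which has probability at most $2^Tp^{j+1}$. So

$$\mathtt{online}\le k+mT2^Tp.$$

Letting $p\to0$ gives $\rho_k(T,H)\ge m/k\ge D/k$. $\square$

## 4 MATCHING PROPHET INEQUALITY

The example hides about $H-T$ states from the walk. The next lemma shows that no chain can hide substantially more. Its full proof is in Appendix A.

**Lemma 2.** *For each $\varepsilon\in(0,1]$ there is $c(\varepsilon)\in(0,\varepsilon]$, with $1/c(\varepsilon)=\exp(O(1/\varepsilon))$, such that the following holds in every finite irreducible chain with $\mathtt{Ht}\le H$. Let $B\subseteq N$ be nonempty and let $b=\pi(B)H$. For every state $x$ and every integer $T>H-b+\lfloor\varepsilon b\rfloor$,*

$$G_T(x,B)\ge c(\varepsilon)\,b.$$

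*Proof Idea.* The difficult chains are those in which some hitting time is concentrated near $H$. We show that such a chain behaves like a directed cycle with local backtracking. The time spent outside $B$ is the contribution of a self-avoiding path plus a Poisson sum over loops. Suppressing long loops of bounded total intensity costs only a constant factor in probability. We then show that the mean of what remains fits in the horizon. The reason is that loops create opportunities to return early, and by (1) early returns force extra slack in $H$. Feige's inequality turns this bound on the mean into a bound on probability. $\square$

The term $H-b$ cannot be lowered. On a directed cycle with $H$ states, the last $b$ states are not visited in the first $H-b$ rounds.

**Corollary 3.** *There is a universal $c_0>0$ such that, in every finite irreducible chain, $\mathbf{Pr}_x[\tau_y\le\max_{w,z}d(w,z)]\ge c_0$ for all $x,y$.*

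*Proof.* Take $H=\mathtt{Ht}$, $B=\{y\}$, $\varepsilon=1/2$ and $T=\lfloor H\rfloor$. Since $b=a_y\ge1$, we have $T>H-1\ge H-b+\lfloor b/2\rfloor$. Lemma 2 and (2) give

$$c(1/2)\,a_y\le G_T(x,y)\le\mathbf{Pr}_x[\tau_y\le T-1]\cdot2a_y.\qquad\square$$

The maximum over all targets $z$ is needed. Take a directed cycle on $n\ge3$ states in which $x$ follows $y$, and let $x$ jump back to $y$ with a small probability $p$. Then $\max_wd(w,y)<n-1$, while $\mathbf{Pr}_x[\tau_y<n-1]=p$.

We next give two bounds on the prophet. The first handles states that are visited almost as often from $x$ as from any other start.

**Claim 4.** *Let $A\subseteq N$ and $\kappa\ge1$. Suppose that $G_T(w,z)\le\kappa\,G_T(x,z)$ for all $w\in N$ and $z\in A$. Then some static threshold, applied to the requests in states of $A$, earns at least $\mathtt{prophet}(\{t:X_t\in A\})/(1+\kappa)$.*

*Proof.* Let $S(\theta)=\sum_{z\in A}G_T(x,z)\,\mathbf E_{v\sim F_z}[(v-\theta)^+]$. By continuity, there is $\theta\ge0$ with $k\theta=\kappa S(\theta)$. The restricted prophet earns at most $k\theta+S(\theta)=(1+\kappa)S(\theta)$.

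Serve each request with $X_t\in A$ and $v_t\ge\theta$ while supply lasts, and let $q$ be the probability of selling all $k$ units. Split each collected value into revenue $\theta$ and surplus $v_t-\theta$. The expected revenue is at least $qk\theta$.

Given the history at the $k$-th sale, the expected surplus of later requests in $A$ is at most $\kappa S(\theta)$, by the hypothesis. So the collected surplus is at least $S(\theta)-q\kappa S(\theta)$. The total reward is at least $S(\theta)$. $\square$

The second bound charges each remaining visit a $1/k$ fraction of the online optimum.

**Claim 5.** *Let $U$ be a set of rounds determined by the trajectory, with $X_t\in B$ for all $t\in U$. Suppose that for each $z\in B$, given any history up to $\tau_z<T$, the expected number of rounds in $U$ spent at $z$ is at most $m_z$. Then*

$$\mathtt{prophet}(U)\le\Big(1+\frac1k\sum_{z\in B}m_z\Big)\,\mathtt{online}.$$

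*Proof.* Let $R_j(t,z)$ be the optimal expected reward from rounds $t+1,\dots,T-1$ with $j$ units, given $X_t=z$. It is nonincreasing in $t$. Put

$$Y_t=R_k(t,X_t),\qquad\theta_t=R_k(t,X_t)-R_{k-1}(t,X_t).$$

With $k-1$ units, one can simulate a $k$-unit policy and skip its $J$-th sale, for a uniform $J\in\{1,\dots,k\}$. Hence $\theta_t\le Y_t/k$. The Bellman equation reads

$$Y_{t-1}=\mathbf E\big[Y_t+(v_t-\theta_t)^+\mid X_0,\dots,X_{t-1}\big],$$

where $Y_{-1}=\mathtt{online}$ and $Y_{T-1}=0$. It follows that $\sum_t\mathbf E[(v_t-\theta_t)^+]=\mathtt{online}$. It also follows that $Y$ is a nonnegative supermartingale, so $\mathbf E[Y_{\tau_z};\tau_z<T]\le\mathtt{online}$.

If $X_t=z$, then $Y_t\le Y_{\tau_z}$, and therefore

$$v_t\le(v_t-\theta_t)^++Y_{\tau_z}/k.$$

Sum this over $t\in U$ and take expectations, conditioning the terms for each $z$ on the history up to $\tau_z$. $\square$

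**Theorem 6.** *For every $\varepsilon\in(0,1]$ there is $C_\varepsilon=\exp(O(1/\varepsilon))$ such that, for all integers $k,T\ge1$ and all $H\ge1$,*

$$\rho_k(T,H)\le(1+\varepsilon)\frac Dk+C_\varepsilon.$$

*If $T\ge\mathtt{Ht}$, a single static threshold earns a universal constant fraction of $\mathtt{prophet}$.*

*Proof.* Serving $\min\{k,T\}$ uniformly random rounds shows that $\rho_k(T,H)\le\max\{1,T/k\}$. It therefore suffices to prove the bound with $(H-T)^+$ in place of $D$.

Let $\delta=\varepsilon/4$, $c=c(\delta)$ and $\kappa=1+2/c$. For $t<T$, define

$$A_t=\{z:G_{T-t}(X_t,z)\ge c\,a_z\}.$$

By (2), every $z\in A_t$ and $w\in N$ satisfy

$$G_{T-t}(w,z)\le G_{T-t}(X_t,z)+2a_z\le\kappa\,G_{T-t}(X_t,z).$$

An algorithm can wait until round $t$, observe $X_t$, and then use Claim 4. Thus, for each fixed $t<T$,

$$\mathtt{prophet}(\{u\ge t:X_u\in A_t\})\le(1+\kappa)\,\mathtt{online}.\tag{3}$$

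Let $B=N\setminus A_0$ and $b=\pi(B)H$. If $B$ is empty, Claim 4 gives a static threshold with ratio $1+\kappa$, and we are done. Otherwise $G_T(x,B)<cb$, so Lemma 2 forces

$$(1-\delta)b\le H-T.\tag{4}$$

In particular, $B$ is empty when $T\ge H$. Taking $H=\mathtt{Ht}$ and $\varepsilon=1$ proves the last assertion.

Now assume $T<H$. Let $L=\lceil\delta H\rceil$, and call the rounds $0,L,2L,\dots$ below $T$ *checkpoints*. There are at most $\lceil1/\delta\rceil$ of them. A round $u$ is *covered* if $X_u\in A_t$ for some checkpoint $t\le u$. Every uncovered round has its state in $B$.

Fix $z\in B$ and condition on the history up to $\tau_z<T$. Let $t$ be the first multiple of $L$ with $t\ge\tau_z$. By (2), the expected number of visits to $z$ in $[\tau_z,t)$ is at most $(1+\delta)a_z$. If $t<T$, there are two possibilities for the visits in $[t,T)$:

- If $z\in A_t$, all of them are covered.
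- If $z\notin A_t$, their conditional expected number is less than $c\,a_z\le\delta a_z$.

So Claim 5 applies to the uncovered rounds with $m_z=(1+2\delta)a_z$. Adding (3) over the checkpoints and using (4), we obtain

$$\frac{\mathtt{prophet}}{\mathtt{online}}\le\lceil1/\delta\rceil(1+\kappa)+1+\frac{1+2\delta}{1-\delta}\cdot\frac{H-T}{k}.$$

Finally, $(1+2\delta)/(1-\delta)\le1+4\delta=1+\varepsilon$. $\square$

**Remark 1.** For $T>H$, (2) alone lets us apply Claim 4 with $A=N$ and $\kappa=(T+H)/(T-H)$. This gives $\rho_k(T,H)\le2T/(T-H)$, which is at most $4$ when $T\ge2H$. This elementary bound diverges as $T/H\to1$, whereas Theorem 6 shows that the true ratio does not.

**Remark 2.** The prophet in [Jia et al. 2023] may choose its starting state. Theorem 1 also holds for that larger benchmark. So does the static-threshold guarantee for $T\ge\mathtt{Ht}$: in Claim 4 with $A=N$, the prophet from any start earns at most $k\theta+\kappa S(\theta)=2\kappa S(\theta)$.

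## A PROOF OF LEMMA 2

Fix $\varepsilon$, $B$ and $b=\pi(B)H\ge1$, and let $A=N\setminus B$. We use the constants

$$\beta=10^{-3},\qquad\alpha=\beta^2,\qquad\eta=\alpha^2,\qquad K=\frac{12}{\varepsilon\eta}.$$

### A.1 The killed walk and its loops

After each round spent in $B$, kill the walk independently with probability $1/b$. Let $X_0,\dots,X_{\zeta-1}$ be its trajectory, and let $T_A$ and $T_B$ count its rounds in $A$ and $B$. Then $T_B$ is geometric on $\{1,2,\dots\}$ with mean $b$.

The killed walk has transition matrix $Q(w,z)=(1-\mathbf 1_B(w)/b)M(w,z)$. By irreducibility, $Q$ has spectral radius less than $1$. Let $\Gamma=\sum_{j\ge0}Q^j$.

By (1), $|\Gamma(w,z)-\pi(z)\mathbf E_w[\zeta]|\le a_z$. Summing over $z\in B$ and using $\Gamma(w,B)=b$ gives $\mathbf E_w[\zeta]\le2H$. Hence

$$\Gamma(w,z)\le3a_z\qquad\text{for all }w,z.\tag{5}$$

A *loop* is a sequence $\ell=(z_0,\dots,z_{s-1})$ of length $|\ell|=s\ge1$, with indices taken modulo $s$. States may repeat. Let $\ell(S)$ be the number of positions whose state lies in $S$. The loop measure is

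$$\mu(\ell)=\frac1s\prod_{i=0}^{s-1}Q(z_i,z_{i+1}).$$

Since $\mu$ is invariant under rotation, for every $S\subseteq N$ we have

$$\sum_{|\ell|=s}\mu(\ell)\,\ell(S)=\sum_{z\in S}Q^s(z,z),\qquad\sum_\ell\mu(\ell)\,\ell(S)\le3\pi(S)H.\tag{6}$$

The second bound follows from the first and (5).

**Claim 7.** *Let $\xi_\ell$ be independent Poisson variables with means $\mu(\ell)$. From any starting state, $T_A$ is stochastically dominated by $|A|+\sum_\ell\ell(A)\xi_\ell$.*

*Proof.* This is the classical loop-erasure computation. Let $\gamma=(\gamma_0,\dots,\gamma_q)$ be a possible loop erasure of the killed trajectory, and put $N_i=N\setminus\{\gamma_0,\dots,\gamma_{i-1}\}$.

The trajectories with erasure $\gamma$ decompose uniquely as follows. For each $i$, the walk makes a possibly empty closed walk at $\gamma_i$ inside $N_i$. It then steps to $\gamma_{i+1}$, or is killed if $i=q$.

For $u\in(0,1]$, multiply the rows of $Q$ indexed by $A$ by $u$, and let $Q_{u,i}$ be the restriction of the result to $N_i$. With a factor $w_\gamma$ that does not depend on $u$,

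$$\mathbf E[u^{T_A};\gamma]=w_\gamma u^{|\gamma\cap A|}\prod_{i=0}^q(I-Q_{u,i})^{-1}(\gamma_i,\gamma_i)=w_\gamma u^{|\gamma\cap A|}\frac{\det(I-Q_{u,q+1})}{\det(I-Q_{u,0})}.$$

The product telescopes by Cramer's rule. Moreover,

$$-\log\det(I-Q_{u,i})=\sum_{s\ge1}\frac{\operatorname{tr}Q_{u,i}^s}{s}=\sum_{\ell\subseteq N_i}\mu(\ell)u^{\ell(A)}.$$

Dividing by the value at $u=1$ gives

$$\mathbf E[u^{T_A}\mid\gamma]=u^{|\gamma\cap A|}\exp\Big(\sum_{\ell\text{ meets }\gamma}\mu(\ell)\big(u^{\ell(A)}-1\big)\Big).$$

So, given $\gamma$, the variable $T_A$ has the law of $|\gamma\cap A|+\sum_{\ell\text{ meets }\gamma}\ell(A)\xi_\ell$. This is at most the stated sum. $\square$

### A.2 Rigid chains

Call the chain *rigid* if some pair of states $x,y$ satisfies

$$\mathbf{Pr}_x[\tau_y\le(1-\eta)H]<\eta.$$

In this subsection the chain is rigid, and $x,y$ denote such a pair. Since $(1-2\eta)H\le d(x,y)\le H-1$, we have $H\ge1/(2\eta)$.

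We first show that each state receives almost a full lap's worth of visits in one short time interval.

**Claim 8.** *For every state $z$ there is an interval of length at most $6\beta H$, containing an integer in $[0,H]$, during which the unkilled walk from $x$ makes at least $0.9a_z$ visits to $z$ in expectation.*

*Proof.* Write $\tau=\tau_y$ and $h=d(\cdot,y)$. Rigidity and $\mathbf E[\tau]\le H$ give

$$\mathbf E|\tau-H|\le2\,\mathbf E[(H-\tau)^+]\le4\eta H.$$

For $t\le\tau$, the conditional mean of $\tau$ given the history is $t+h(X_t)$. Call the trajectory *punctual* if

$$|t+h(X_t)-H|<\alpha H\qquad\text{for all }t\le\tau.$$

By Doob's maximal inequality, this fails with probability at most $4\eta/\alpha=4\alpha$. A punctual trajectory has $|\tau-H|<\alpha H$. It also avoids $x$ during $[2\alpha H,\tau]$, because $h(x)\ge(1-2\eta)H$.

Let $\omega$ be the first visit to $x$ after $\tau$. The first visit to $x$ at or after time $\lceil2\alpha H\rceil$ has mean at most $(1+3\alpha)H$, and it equals $\omega$ on punctual trajectories. The strong Markov property at $\tau$ gives

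$$(1-4\alpha)\big((1-\alpha)H+d(y,x)\big)\le(1+3\alpha)H.$$

Hence $d(y,x)\le9\alpha H$. Markov's inequality for $\omega-\tau$ now yields

$$\mathbf{Pr}\big[|\omega-H|>2\beta H\big]\le4\alpha+9\beta\le10\beta.\tag{7}$$

We use two consequences of (1). First, the expected number of visits to $z$ in $[0,\omega)$ is $\pi(z)\mathbf E[\omega]\ge(1-2\eta)a_z$. Second, given the history at any stopping time before $\omega$, the expected remaining time until $\omega$ is at most $2H$. So the expected remaining number of visits to $z$ before $\omega$ is at most $3a_z$.

*Case 1: $d(z,x)>\beta H$.* Let $J$ be the interval of radius $\alpha H$ around $H-h(z)$. On a punctual trajectory, every visit to $z$ up to time $\tau$ lies in $J$. A visit during $[\tau,\omega)$ has probability at most $d(y,x)/d(z,x)\le9\beta$.

Thus a visit outside $J$ and before $\omega$ occurs with probability at most $10\beta$. Stopping at the first such visit, we see that the expected number of visits in $J$ is at least $(1-2\eta-30\beta)a_z\ge0.9a_z$.

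*Case 2: $d(z,x)\le\beta H$.* Let $J=[(1-3\beta)H,(1+3\beta)H]$. After a visit to $z$ in $[\beta H,(1-3\beta)H]$, the walk reaches $x$ within $2\beta H$ steps with probability at least $1/2$. That would violate punctuality, so such a visit has probability at most $8\alpha$.

Let $e_0\le3a_z$ be the expected number of visits to $z$ before time $\min\{\omega,\beta H\}$. By (7), the visits after $J$ and before $\omega$ contribute at most $30\beta a_z$. So the expected number of visits in $J\cap[0,\omega)$ is at least

$$(1-2\eta-24\alpha-30\beta)a_z-e_0.$$

At time $\omega$ the walk starts afresh from $x$. By (7), the interval $[\omega,\omega+\beta H)$ lies in $J$ with probability at least $1-10\beta$. This adds at least $(1-10\beta)e_0\ge e_0-30\beta a_z$ expected visits. The total is at least $(1-2\eta-24\alpha-60\beta)a_z\ge0.9a_z$. $\square$

Define the slack

$$\Delta(w,z)=H-1-d(w,z)\ge0.$$

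Call a loop *orderly* if its states admit a linear order such that $\Delta(w,z)\ge H/2$ whenever $w\preceq z$.

**Claim 9.** *In a rigid chain, the loops that are not orderly have total $\mu$-mass at most $K_0=30030$.*

*Proof.* Let $L=\lceil\beta H\rceil$, so that $8L\le0.01H$. For $0\le i\le1000$, let $\nu_i$ be the law of $X_{iL}$ for the unkilled walk from $x$. Define

$$V_i=\{z:G_{8L}(\nu_i,z)\ge0.9a_z\},\qquad U_i=\{z:G_{8L}(\nu_i,z)>0.8a_z\}.$$

The nonnegative integers of each interval in Claim 8 lie in one of the windows $[iL,(i+8)L)$. So the sets $V_i$ cover $N$. Consequently, for every loop there is an $i$ such that the loop either lies inside $U_i$ or meets both $V_i$ and $N\setminus U_i$.

*Loops inside $U_i$ are orderly.* For $z\in U_i$, (1) gives

$$d(\nu_i,z)\le8L+H-0.8H\le0.21H.$$

Take a nonempty $S\subseteq U_i$, and let $\lambda$ be the law of the first state of $S$ visited from $\nu_i$. Then $d(\lambda,z)\le0.21H$ for every $z\in S$. Averaging over $z\sim\lambda$, we find $w\in S$ with $\sum_v\lambda(v)d(w,v)\le0.21H$. For every $z\in S$,

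$$d(w,z)\le\sum_v\lambda(v)\big(d(w,v)+d(v,z)\big)\le0.42H\le H/2-1.$$

Starting from $S=U_i$, put such a $w$ first, remove it, and repeat. This gives the required order.

*Loops meeting both $V_i$ and $N\setminus U_i$ have mass at most $30$.* Assume that both sets are nonempty. Let $f(w)$ be the probability that the unkilled walk from $w$ reaches $V_i$ before $N\setminus U_i$, and let $g=f-Mf$.

For $z\in V_i$, the value $g(z)$ is the probability of leaving $U_i$ before returning to $V_i$. Also, $g=0$ on $U_i\setminus V_i$, and $g\le0$ outside $U_i$. Put $\Phi=\sum_{z\in V_i}\pi(z)g(z)$. Stationarity gives $\sum_{z\notin U_i}\pi(z)g(z)=-\Phi$. Therefore

$$1\ge\nu_if-\nu_iM^{8L}f=\sum_zG_{8L}(\nu_i,z)g(z)\ge(0.9-0.8)H\Phi.$$

Each loop in question has a rotation that starts in $V_i$ and leaves $U_i$ before returning to $V_i$. Cut this rotation at its first exit from $U_i$. By rotation invariance, $Q\le M$ and (5), the total mass is at most

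$$\sum_{z\in V_i}g(z)\max_w\Gamma(w,z)\le3H\Phi\le30.$$

Summing over the $1001$ indices proves the claim. $\square$

### A.3 Removing the long loops

Let $r=\lfloor\varepsilon b/2\rfloor$.

**Claim 10.** *Suppose that the chain is rigid or that $b\ge\eta H/2$. Then there is a measure $0\le\mu'\le\mu$ of total mass at most $K$ such that*

$$m:=|A|+\sum_\ell(\mu-\mu')(\ell)\,\ell(A)\le H-b+r.$$

*Proof.* For $j\ge1$, identity (1) with $w=z$ and $\sigma=j$ can be written as

$$G_j(z,z)+\pi(z)\mathbf E_z[\Delta(X_j,z)]=a_z+(j-1)\pi(z).$$

Sum over $z\in A$, and use (6) and $Q\le M$:

$$|A|+\sum_{|\ell|<j}\mu(\ell)\,\ell(A)+\sum_{z\in A}\pi(z)\mathbf E_z[\Delta(X_j,z)]\le H-b+j-1.\tag{8}$$

Suppose first that the loops longer than $r$ have mass at most $K$. Let $\mu'$ be the restriction of $\mu$ to them. Then (8) with $j=r+1$ proves the claim. By (6), their mass is at most $3H/(r+1)\le6H/(\varepsilon b)$, so this case includes $b\ge\eta H/2$.

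In the remaining case the chain is rigid. Let $t$ be the largest integer such that the loops of length at least $t$ have mass greater than $K$. Then $t\ge r+1>\varepsilon b/2$. Let $\mu'$ consist of all of $\mu$ on lengths above $t$, together with the fraction of $\mu$ on length $t$ that makes the total mass exactly $K$.

We will average (8) over $j\in\{t+1,\dots,2t\}$. For such a $j$ and a loop $\ell=(z_i)$, put

$$n_j(\ell)=\begin{cases}|\ell|,&|\ell|<j,\\ \#\{i:\Delta(z_{i+j},z_i)\ge H/2\},&|\ell|\ge j.\end{cases}$$

Rotation invariance, (5) and Markov's inequality give

$$\sum_{|\ell|\ge j}\mu(\ell)n_j(\ell)=\sum_{\substack{z,w:\\ \Delta(w,z)\ge H/2}}Q^j(z,w)\Gamma(w,z)\le6\sum_{z\in N}\pi(z)\mathbf E_z[\Delta(X_j,z)].$$

The states of $B$ contribute at most $b$ to $\sum_{z}\pi(z)\mathbf E_z[\Delta(X_j,z)]$. Hence the last sum in (8) is at least

$$\frac16\sum_{|\ell|\ge j}\mu'(\ell)n_j(\ell)-b.$$

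Next, $\mu-\mu'$ is supported on lengths below $j$, and $\sum_\ell\mu(\ell)\ell(B)\le3b$ by (6). So the first two terms of (8) add up to at least

$$m+\sum_{|\ell|<j}\mu'(\ell)n_j(\ell)-3b.$$

Substituting both bounds in (8), we get

$$m+\frac16\sum_\ell\mu'(\ell)n_j(\ell)\le H-b+2t+4b.\tag{9}$$

We now show that every orderly loop of length $s\ge t$ satisfies

$$\sum_{j=t+1}^{2t}n_j(\ell)\ge t^2/2.\tag{10}$$

Let $q$ be the number of these lags $j$ with $j\le s$. They are distinct modulo $s$. Sort the positions of the loop by the order of their states, breaking ties arbitrarily.

Let $i$ be the $u$-th position in this order, with $u\le q$. At most $u-1$ of the $q$ distinct positions $i-j$ come strictly before $i$. Each of the others has $z_i\preceq z_{i-j}$, and so is counted in $n_j(\ell)$. These lags therefore contribute at least $\sum_{u=1}^q(q-u+1)\ge q^2/2$. Each of the other $t-q$ lags contributes $s\ge t$. Since $q^2/2+(t-q)t\ge t^2/2$, inequality (10) follows.

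By Claim 9, the orderly loops have $\mu'$-mass at least $K-K_0$. Average (9) over the $t$ lags, and use (10) and $4b\le8t/\varepsilon$:

$$m\le H-b+t\Big(2+\frac8\varepsilon-\frac{K-K_0}{12}\Big)\le H-b.\qquad\square$$

### A.4 Completing the proof

Let $x$ and $T$ be as in Lemma 2. Put $p=e^{-K}/13$ and $c(\varepsilon)=p^2/4$. Note that $p\le\min\{\varepsilon,\eta\}$.

Suppose first that the chain is not rigid and $b<\eta H/2$. Then $T>(1-\eta/2)H$. Each $z\in B$ is reached by time $(1-\eta)H$ with probability at least $\eta$, and in that event at least $\eta H/2$ rounds remain. By (2), $G_T(x,z)\ge\eta^2a_z/2$. Summing over $B$ proves the lemma in this case.

Otherwise, take $\mu'$ from Claim 10. Split the Poisson variables of Claim 7 into independent parts with means $\mu'$ and $\mu-\mu'$. The first part vanishes entirely with probability at least $e^{-K}$. The second contributes a compound Poisson variable $Z\ge0$ with

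$$|A|+\mathbf E[Z]\le H-b+r.$$

Feige's inequality [Feige 2006] states that a finite sum $S$ of independent nonnegative variables, each of mean at most $1$, satisfies $\mathbf{Pr}[S<\mathbf E[S]+1]\ge1/13$. Since $Z$ is infinitely divisible, $Z/\delta$ has the law of such a sum for every $\delta>0$. Letting $\delta\to0$ gives $\mathbf{Pr}[Z\le\mathbf E[Z]]\ge1/13$. By Claim 7,

$$\mathbf{Pr}_x[T_A\le H-b+r]\ge p.$$

On this event, the integer $T-T_A$ exceeds $\lfloor\varepsilon b\rfloor-r\ge r$. Hence $T-T_A\ge r+1>\varepsilon b/2\ge pb/2$. Also, $\mathbf{Pr}[T_B\le pb/2]\le p/2$, because $T_B$ is geometric with mean $b$. So with probability at least $p/2$, both $T_B$ and $T-T_A$ exceed $pb/2$.

The unkilled walk spends at least $\min\{T_B,T-T_A\}$ of its first $T$ rounds in $B$. Indeed, if $\zeta\le T$, these rounds include all $T_B$ visits. If $\zeta>T$, at most $T_A$ of them are in $A$. We conclude that

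$$G_T(x,B)\ge\frac p2\cdot\frac{pb}2=c(\varepsilon)\,b.\qquad\square$$
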